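# How many test instances can a quantum training set serve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner may be called inductive because it hands a model to each test instance, because no group of test instances receives a signal from the rest, or because no single instance does. Monràs, Sentís and Wittek showed that a quantum learner of any of these kinds can eventually be replaced by one that measures its training set first. We ask how soon this happens, for a training set of dimension $d$ and $n$ test instances of arbitrary size, and find three different answers. Learners that hand out quantum models lose their advantage at $n=\Theta(\log d)$. Learners that are non-signalling to groups can keep it until $n=\Theta(d)$. Past that point, in binary classification of classical instances, the largest advantage is of order $d/n$ if groups are protected from signalling, and of order $\sqrt{d/n}$ if only single instances are. Both rates are optimal up to logarithmic factors, for $n$ up to order $d^2$.

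---

A training set is usually meant to be used many times. This costs nothing when the data are classical, but quantum data cannot be copied, and each use may disturb them. One remedy is to measure the training set once and base all predictions on the outcome. Such measure-first learners are the setting for general results on quantum generalization [2,3], although they can be much weaker than coherent learners [4].

Monràs, Sentís and Wittek [1] justified this restriction. They proved that a learner that does not signal between its $n$ test instances has nearly the risk of a measure-first learner. Their error is of order $n^{-1/6}$, with a prefactor polynomial in the dimensions of the training set, the instances and the labels.

Three descriptions of induction appear in that work. Its definition forbids signals to any one instance. A lemma in its supplement passes to marginals on groups of instances. Its explanation of the theorem pictures the learner as cloning the training set approximately and then treating each instance separately. The three are used interchangeably, and it seems not to have been asked whether they are equally powerful.

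This Letter shows that they are not. We prove de Finetti bounds that depend only on the dimension of the training set, and construct learners that nearly attain them. With $q$ training qubits, a cloning learner can stay ahead of measurement for about $q$ test instances, and a non-signalling learner for about $2^q$. The two non-signalling conditions then converge at quadratically different rates.

*Classical inductive learning.* Let $\mathbb P(y_{1:n}|A,x_{1:n})$ assign labels to test instances, given a classical training set $A$. Suppose only that the law of each $y_i$ is determined by $A$ and $x_i$. The average risk depends on these laws alone. We may therefore copy $A$ to every instance and apply the average law there, with no change in risk [1, Lemma 1]. The weakest of the three descriptions thus reduces to the strongest, for every $n$. Any difference between them must come from the quantum nature of $A$.

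*Quantum learning.* All systems are finite-dimensional, and $d=\dim A\ge2$. A protocol is a channel $\mathbb Q:AX_{1:n}\to Y_{1:n}$.

**Definition 1.** A protocol is

- *weakly non-signalling* if, for each $i$, its reduced output on $Y_i$ depends only on the reduced input on $AX_i$;
- *fully non-signalling* if, for each set $J$ of instances, its reduced output on $Y_J$ depends only on the reduced input on $AX_J$;
- *cloning* if it is a channel $A\to C_{1:n}$ followed by local channels $C_iX_i\to Y_i$;
- *measure-first* if it measures $A$ and, on outcome $g$, applies a channel $\Phi_g:X\to Y$ to every instance.

Each class contains the next. The first is the definition of Ref. [1], and the second is the condition used in Ref. [5]. In every class there are marginal channels $AX_i\to Y_i$, whose average we denote by $\bar{\mathbb Q}_1$.

A protocol has *classical tests* if it dephases every $X_i$ and $Y_i$ in fixed bases. It has *binary tests* if, in addition, there are only two labels. The training set remains quantum in both cases.

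**Definition 2.** A *task* $h$ consists of a training state $\rho_h$ on $A$, a test state $\sigma_h$ on $XY'$, and a risk observable $0\le S_h\le\mathbb 1$ on $YY'$. Here $Y'$ is a reference system held by a referee. The *risk* and the *gap* of $\mathbb Q$ are

$$\mathbf E_h[\mathbb Q]=\operatorname{tr}\big[S_h(\bar{\mathbb Q}_1\otimes\mathrm{id})(\rho_h\otimes\sigma_h)\big],\qquad \Delta(\mathbb Q)=\min_{\tilde{\mathbb Q}}\sup_h\big|\mathbf E_h[\mathbb Q]-\mathbf E_h[\tilde{\mathbb Q}]\big|,$$

where $\tilde{\mathbb Q}$ ranges over measure-first protocols.

A single measure-first protocol must therefore imitate $\mathbb Q$ on all tasks.

**Theorem 1 (Main result: approximation).** For any dimensions of $X$ and $Y$, the following bounds hold.

| | Protocol $\mathbb Q$ | Tests | Upper bound on $\Delta(\mathbb Q)$ |
|---|---|---|---|
| (a) | fully non-signalling | quantum | $2\sqrt{d/n}$ |
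| (b) | fully non-signalling | classical | $14\,d/n$ |
| (c) | weakly non-signalling | quantum | $4d\sqrt{\ln(3n)/n}$ |
| (d) | weakly non-signalling | binary | $6\sqrt{d\ln d/n}$ |

**Theorem 2 (Main result: optimality).** All protocols constructed here have binary tests.

(a) For every $0<\epsilon<1/4$ there is $c_\epsilon>0$ such that, whenever $2\le n\le c_\epsilon d$, there are a class of Boolean functions $f$ and $d$-dimensional training states $\rho_f$ with the following properties. A fully non-signalling protocol, given $\rho_f$, labels each instance $x$ by $f(x)$ with probability at least $1-\epsilon$, for all $f$ and $x$. Every measure-first protocol errs with probability at least $1/2-\epsilon$ for some $f$ and $x$.

There is also an absolute constant $c>0$ such that, whenever $d\le n\le cd^2$,

(b) some fully non-signalling protocol has $\displaystyle\Delta\ge\frac{c\,d}{n\ln(en/d)}$;

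(c) some weakly non-signalling protocol has $\Delta\ge c\sqrt{d/n}$.

Cloning protocols become measure-first much sooner, as follows from known properties of squashed entanglement.

**Theorem 3 (Cloning).** Every cloning protocol has $\Delta\le3\sqrt{\ln d/n}$. If $n\le\log_2d$, some cloning protocol has $\Delta\ge1/3$.

The proofs are in the Supplemental Material.

*Discussion.* The number of test instances that guarantees a gap of at most $1/4$ is $\Theta(\log d)$ for cloning protocols and $\Theta(d)$ for fully non-signalling ones. In the range $\log d\ll n\le c_\epsilon d$, the problem of Theorem 2(a) is solved almost perfectly without signalling, while no cloning protocol does much better than a coin toss in the worst case. Approximate cloning thus accounts for only a small part of what a non-signalling learner can do. Such a learner may read all the test instances before deciding how to measure the training set, provided that the marginals do not reveal its decision.

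Theorems 1(b) and 2(c) separate the two non-signalling conditions. At $n$ of order $d^2$, the weak condition allows a gap of order $d^{-1/2}$, and the full condition at most order $d^{-1}$. The main theorem of Ref. [1] is unaffected, since Theorem 1(c) derives a stronger bound from the weak condition alone.

Several de Finetti theorems have appeared since Ref. [1]. The closest is that of Berta, Borderi, Fawzi and Scholz [5]. For fully non-signalling channels it bounds a distance between Choi states by $\mathrm{poly}(d_Xd_Y)\sqrt{\log d/n}$. Its extension to convex bodies [6] also has constants that depend on the test system. Brandão and Harrow [7] obtain bounds independent of the number of inputs, but on average over independently drawn inputs. In learning, the test distribution is correlated with the training state, and Theorem 2(a) shows that logarithmic dependence on $d$ then fails.

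Bounds involving $d$ alone were known for systems without inputs [8,9]. For extendible states, Jeronimo, Wu and Xu [10] obtain $O(d/\sqrt n)$ in trace norm, and $O(\sqrt{d/n})$ under Bose symmetry. These results do not ensure that the approximating operations are channels, as a learner requires.

The proofs of Theorem 1(a,b) use the conditioning method of Refs. [5,7,11]. We condition adaptively and track $\operatorname{tr}\sqrt m$ of the posterior $m$ in place of its entropy. For classical tests, a Gaussian measurement of the kind studied in Ref. [12] then cancels the first-order error. The training states in Theorem 2(a,b) are mixed quantum fingerprints [13], whose ability to hide from measurements was found by Gavinsky and Ito [14]. Theorem 2(c) adapts a vector construction that Carlson *et al.* [15] used for cuts in triangle-free graphs. Theorem 3 rests on Refs. [16,17].

*Outlook.* For classical tests, $\bar{\mathbb Q}_1$ is a family of POVMs on $A$, one for each instance. It arises from a weakly non-signalling protocol exactly when any $n$ members are jointly measurable. It arises from a measure-first protocol exactly when all of them are. That the first property does not imply the second is familiar from Specker's parable [18]. Theorems 1(d) and 2(c) determine, up to a factor $\sqrt{\ln d}$ and in the stated range, how large this failure can be in operator norm for two-outcome POVMs.

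Some questions remain open. For quantum tests under the full condition, we have determined the threshold $\Theta(d)$ but not the rate beyond it. Under the weak condition, for tests that are not binary, we only locate the threshold between order $d$ and order $d^2\log d$. Finally, our lower bounds use the freedom, allowed in Ref. [1], to choose the training state arbitrarily. They do not address training sets made of copies of the test state.

## Supplemental material: Proof of the main results

We state five lemmas as they are needed and prove them in the next section. A *prior* is a finitely supported distribution $\pi$ on tasks. The *score* of a protocol is $1-\sum_h\pi_h\mathbf E_h[\mathbb Q]$.

**Lemma 1.** If for every prior some measure-first protocol scores at most $\epsilon$ below $\mathbb Q$, then $\Delta(\mathbb Q)\le\epsilon$.

Fix a prior and put $\bar\rho=\sum_h\pi_h\rho_h$. We may assume that $\bar\rho$ is invertible, since restricting $A$ to its support only lowers $d$. The operators $r_h=\pi_h\bar\rho^{-1/2}\rho_h\bar\rho^{-1/2}$ sum to $\mathbb 1$. To a nonzero effect $M$ on $A$ we assign the *probability* $p=\operatorname{tr}[\bar\rho M]$ and the *posterior* $m=\bar\rho^{1/2}M\bar\rho^{1/2}/p$. Then

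$$\pi_h\operatorname{tr}[\rho_hM]=p\operatorname{tr}[mr_h].\tag{1}$$

Terms of probability zero are omitted throughout.

For states $m,m'$ with $\operatorname{supp}m'\subseteq\operatorname{supp}m$, define

$$B(m'|m)=\operatorname{tr}\big[m^{-1/2}(\sqrt{m'}-\sqrt m)^2\big],$$

with the inverse taken on the support. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm.

**Lemma 2.** Let $-r\le W\le r$, and put $a=\sqrt m$, $B=B(m'|m)$ and $w=\sqrt{\operatorname{tr}r\,\operatorname{tr}[mr]}$. Then

$$\big|\operatorname{tr}[(m'-m)W]\big|\le2\sqrt{B\,w\,\|aWa\|_2}+Bw.$$

If $r$ runs over the elements of a POVM, the numbers $w$ sum to at most $\sqrt d$, by Cauchy–Schwarz.

A *probe* is a state on $XY'$ together with a finite POVM on $YY'$. Applied to a completely positive map $AX\to Y$, it gives one effect on $A$ for each outcome.

**Lemma 3 (Adaptive conditioning).** Let $\mathbb Q$ be fully non-signalling, and fix finitely many probes $j$. There are a POVM $\{M_t\}$ and completely positive maps $\Lambda_t$ with

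$$\sum_t\Lambda_t=\bar{\mathbb Q}_1,\qquad\operatorname{tr}\Lambda_t(\rho\otimes\sigma)=\operatorname{tr}[M_t\rho]\operatorname{tr}\sigma,\tag{2}$$

and with the following property. Let $M_t$ have probability $p_t$ and posterior $m_t$. Let outcome $y$ of probe $j$, applied to $\Lambda_t$, have probability $p_tq_{y|tj}$ and posterior $m_{tjy}$. Then

$$\sum_tp_tB_t\le\frac{2\sqrt d}{n},\qquad\text{where }B_t=\max_j\sum_yq_{y|tj}\,B(m_{tjy}|m_t).$$

Note that Eq. (2) implies $\sum_yq_{y|tj}m_{tjy}=m_t$.

**Proof of Theorem 1(a).** Use one probe per task, with state $\sigma_h$, outcome $1$ for $\mathbb 1-S_h$, and outcome $0$ for $S_h$. By Eq. (2), $\Phi_t=\Lambda_t(\bar\rho\otimes\cdot)/p_t$ is a channel. On probe $h$ it gives outcome $1$ with probability $q_{1|th}$.

Consider the protocol that measures $\{M_t\}$ and applies $\Phi_t$. By Eq. (1), its score falls short of that of $\mathbb Q$ by

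$$\sum_tp_t\sum_hq_{1|th}\operatorname{tr}[(m_{th1}-m_t)r_h].$$

Each term of the inner sum is the negative of the corresponding term for outcome $0$. Its modulus is therefore $\frac12\sum_yq_{y|th}|\operatorname{tr}[(m_{thy}-m_t)r_h]|$.

Apply Lemma 2 with $W=r=r_h$, noting that $\|ar_ha\|_2\le\operatorname{tr}[m_tr_h]$. By concavity of the square root, the modulus is at most

$$\sqrt{B_t\,w_{th}\operatorname{tr}[m_tr_h]}+\tfrac12B_tw_{th},\qquad w_{th}=\sqrt{\operatorname{tr}r_h\operatorname{tr}[m_tr_h]}.$$

By Cauchy–Schwarz, the sum over $h$ is at most $(B_t\sqrt d)^{1/2}+\frac12B_t\sqrt d$. Lemmas 1 and 3 give $\Delta\le\sqrt{2d/n}+d/n$. This is at most $2\sqrt{d/n}$ if $n\ge4d$, and otherwise the claim is trivial. ∎

For classical tests the score takes a simpler form. Put $\sigma_{hx}=\langle x|\sigma_h|x\rangle$, an operator on $Y'$, and

$$r_x=\sum_h\operatorname{tr}[\sigma_{hx}]\,r_h,\qquad W_{xy}=\sum_h\operatorname{tr}\big[(\mathbb 1-S_h)(|y\rangle\langle y|\otimes\sigma_{hx})\big]\,r_h.$$

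Then $0\le W_{xy}\le r_x$ and $\sum_xr_x=\mathbb 1$. An effect with probability $p$ and posterior $m$, on which instance $x$ receives label $y$, contributes $p\operatorname{tr}[mW_{xy}]$ to the score.

**Proof of Theorem 1(b).** Use the probes "input $x$ and read $y$". Let $a_t=\sqrt{m_t}$, and let $\xi$ be a standard complex Gaussian vector, with law $\gamma$. Split $M_t$ into the effects

$$p_t\,\bar\rho^{-1/2}a_t|\xi\rangle\langle\xi|a_t\bar\rho^{-1/2}\,\gamma(d\xi).$$

On outcome $(t,\xi)$, give instance $x$ the label that maximizes $\langle\xi|a_tW_{xy}a_t|\xi\rangle$. This defines a measure-first protocol.

We need the following inequality for Hermitian $H$:

$$\mathbb E\,|\langle\xi|H|\xi\rangle|\ge\tfrac13\|H\|_2.\tag{3}$$

To prove it, write $\langle\xi|H|\xi\rangle=\sum_j\lambda_je_j$, with $e_j$ independent unit exponentials. Its mean modulus is at least half that of $\sum_j\lambda_j(e_j-e_j')$, where $e'$ is an independent copy. Each difference is a uniform sign $\varepsilon_j$ times an independent unit exponential. Jensen's inequality now gives the lower bound $\frac12\mathbb E|\sum_j\lambda_j\varepsilon_j|$. Khintchine's inequality $\mathbb E|\sum_j\lambda_j\varepsilon_j|\ge\|\lambda\|_2/\sqrt2$ [19] yields Eq. (3).

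Fix $t$ and $x$ and suppress these indices. Put $\bar W=\sum_yq_yW_y$ and $W_y'=W_y-\bar W$, so that $-r\le W'_y\le r$. The maximum of a centred random variable is at least half its mean modulus. Hence, apart from the factor $p_t$, our protocol scores

$$\mathbb E\max_y\langle\xi|aW_ya|\xi\rangle\ge\operatorname{tr}[m\bar W]+\tfrac16\sum_yq_y\|aW'_ya\|_2.$$

By Lemma 2 and the inequality $2\sqrt{uv}\le u/6+6v$, the corresponding score of $\mathbb Q$ is

$$\begin{aligned}\sum_yq_y\operatorname{tr}[m_yW_y]&=\operatorname{tr}[m\bar W]+\sum_yq_y\operatorname{tr}[(m_y-m)W'_y]\\&\le\operatorname{tr}[m\bar W]+\tfrac16\sum_yq_y\|aW'_ya\|_2+7B_tw.\end{aligned}$$

The difference is at most $7B_tw$. Summing over $x$ and averaging over $t$ gives at most $7\sqrt d\sum_tp_tB_t\le14d/n$. ∎

Lemma 3 is unavailable under the weak condition, because the joint law of earlier outcomes may depend on later inputs. We instead choose all probes in advance.

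**Proof of Theorem 1(c).** Draw $h_1,\dots,h_n$ independently from $\mu_h=\operatorname{tr}r_h/d$. Apply the corresponding probes of part (a) to $\mathbb Q$, with outcomes $s_i\in\{0,1\}$. This is a measurement on $A$. Refine it by splitting each posterior into its eigenvectors $\psi$.

For a unit vector $\psi$, put $\ell_\psi(h)=\langle\psi|r_h|\psi\rangle/\mu_h$. This function lies in $[0,d]$ and has $\mu$-mean $1$. Let $v(\psi)=\max_\Phi\mathbb E_\Phi[s\,\ell_\psi(h)]$, where $h\sim\mu$ and $s$ is the outcome of probe $h$ on the channel $\Phi:X\to Y$.

By Eq. (1) and weak non-signalling, $\mathbb Q$ scores $\mathbb E\frac1n\sum_is_i\ell_\psi(h_i)$, where the measurement is applied to $\bar\rho$. Performing the measurement and using the best channel for $\psi$ scores $\mathbb E\,v(\psi)$. The loss is thus at most $\mathbb E\sup_\psi Z_\psi$, where

$$Z_\psi=\frac1n\sum_is_i\ell_\psi(h_i)-v(\psi).$$

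Fix $\psi$ and $0<\theta\le1/d$. There is $T\ge0$ with $\mathbb E_\Phi e^{\theta s\ell_\psi(h)}=\operatorname{tr}[J_\Phi T]$, where $J_\Phi$ is the unnormalized Choi matrix. Since $e^u\le1+u+u^2$ on $[0,1]$, this is at most $1+\theta v(\psi)+\theta^2d$ for every channel. Semidefinite duality gives $\Gamma$ with $T\le\Gamma\otimes\mathbb 1_Y$ and $\operatorname{tr}\Gamma\le1+\theta v(\psi)+\theta^2d$.

As in the product rule of Ref. [20], positivity implies $T^{\otimes n}\le\Gamma^{\otimes n}\otimes\mathbb 1$. Evaluating this on the Choi matrix of $\mathbb Q(\bar\rho\otimes\cdot)$ yields

$$\mathbb E\,e^{\theta nZ_\psi}\le e^{n\theta^2d}.$$

The unit sphere has a $1/n$-net of size at most $(3n)^{2d}$, and $Z_\psi$ is $4d$-Lipschitz in $\psi$. Therefore

$$\mathbb E\sup_\psi Z_\psi\le\theta d+\frac{2d\ln(3n)}{\theta n}+\frac{4d}n.$$

Take $\theta=\sqrt{2\ln(3n)/n}$. Whenever the claimed bound is below $1$, this choice is admissible and proves it. ∎

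**Proof of Theorem 1(d).** Draw $x_1,\dots,x_n$ independently from $\mu_x=\operatorname{tr}r_x/d$ and run $\mathbb Q$ on them. Let $m$ be the posterior of the full record, and put $f_m(x)=\max_y\operatorname{tr}[mW_{xy}]/\mu_x$.

By weak non-signalling, $\mathbb Q$ scores at most $\mathbb E\frac1n\sum_if_m(x_i)$. Performing this measurement and choosing the best labels for $m$ scores $\mathbb E\sum_x\mu_xf_m(x)$. By symmetrization [21], the loss is at most

$$\frac2n\,\mathbb E\sup_m\sum_i\varepsilon_if_m(x_i),$$

with independent uniform signs $\varepsilon_i$ and the supremum over all states.

Write $f_m(x)=\operatorname{tr}[mH_x^+]+|\operatorname{tr}[mH^-_x]|$, where $H_x^\pm=(W_{x0}\pm W_{x1})/(2\mu_x)$. By the contraction principle [21], applying a $1$-Lipschitz function to each summand does not increase such an expected supremum. The loss is thus at most

$$\frac2n\sum_\pm\mathbb E\,\lambda_{\max}\Big(\sum_i\varepsilon_iH^\pm_{x_i}\Big).$$

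Both $H_x^\pm$ lie between $-r_x/\mu_x$ and $r_x/\mu_x$. Hence $\|H_x^\pm\|\le d$, and Eq. (7) below gives $\sum_x\mu_x(H_x^\pm)^2\le d\,\mathbb 1$.

The matrix Bernstein inequality [22, Theorem 6.6.1] states that a sum $\Sigma$ of independent centred Hermitian $d\times d$ matrices of norm at most $L$ satisfies

$$\mathbb E\,\lambda_{\max}(\Sigma)\le\sqrt{2\|\mathbb E\Sigma^2\|\ln d}+\tfrac13L\ln d.$$

With $u=\sqrt{d\ln d/n}$, the loss is at most $4\sqrt2\,u+\frac43u^2$. This is at most $6u$ whenever $6u\le1$. ∎

We turn to the lower bounds.

**Lemma 4.** Let $0<\delta<1$ and $Ne^{-\delta^2kd/4}\le1/2$. There are positive semidefinite $d\times d$ matrices $P_1,\dots,P_N$ of rank at most $k$, with $\operatorname{tr}P_x\ge(1-\delta)kd$, such that every set $T$ of $s\ge1$ indices satisfies

$$\Big\|\sum_{x\in T}P_x\Big\|\le\lambda(s):=\Big(\sqrt d+\sqrt{sk}+3\sqrt{s\ln(eN/s)}\Big)^2.$$

**Proof of Theorem 2(a,b).** The instances are $x\in\{1,\dots,N\}$, with $N\ge n$. The class consists of the indicator function of each point $x$, with training state $\rho_x=P_x/\operatorname{tr}P_x$, and the zero function, with training state $\rho_0=\mathbb 1/d$.

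Fix $L\ge\lambda(n)$ and put $E_x=P_x/L$. Let $T$ be the set of values occurring among the test instances. The protocol measures the POVM consisting of the $E_x$ with $x\in T$ and the remainder $\mathbb 1-\sum_{x\in T}E_x$. It gives label $1$ to the instances equal to the outcome, and label $0$ to all others.

A group of instances sees the indicator of $x$, with effect $E_x$, for each value $x$ in that group. Otherwise it sees only zeros. The protocol is thus fully non-signalling. Since $\operatorname{tr}P_x^2\ge(\operatorname{tr}P_x)^2/k$,

$$\operatorname{tr}[\rho_xE_x]\ge\frac{(1-\delta)d}L,\qquad\operatorname{tr}[\rho_0E_x]\le\frac kd\operatorname{tr}[\rho_xE_x].\tag{4}$$

In a measure-first protocol, label $1$ has effect $\tilde E_x=\int u_x(g)M(dg)$, with $0\le u_x\le1$. Suppose that $\lambda(s)\le\Omega+\tau s$ for $1\le s\le N$, with $\Omega\ge0$. Then $\sum_xu_x(P_x-\tau\mathbb 1)\le\Omega\mathbb 1$ at the vertices of the cube $[0,1]^N$, and hence throughout it. It follows that $\sum_x\operatorname{tr}[\tilde E_x(P_x-\tau\mathbb 1)]\le\Omega d$.

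Let $\tilde\alpha$ and $\tilde\beta$ be the averages over $x$ of $\operatorname{tr}[\rho_x\tilde E_x]$ and $\operatorname{tr}[\rho_0\tilde E_x]$. The last inequality gives

$$(1-\delta)\tilde\alpha\le\frac\tau k\,\tilde\beta+\frac\Omega{Nk}.\tag{5}$$

For (a), take $\delta=\epsilon/2$, $k=\lceil32/\delta^2\rceil$ and $N=d$. If $c_\epsilon$ is small enough, then $2\le n\le c_\epsilon d$ ensures that Lemma 4 applies, that $k/d\le\epsilon$, and that $\lambda(n)\le L:=(1+\delta)d$.

By Eq. (4), $\operatorname{tr}[\rho_xE_x]\ge1-\epsilon$ and $\operatorname{tr}[\rho_0E_x]\le\epsilon$. For $x'\neq x$ we have $E_x+E_{x'}\le\mathbb 1$, so $\operatorname{tr}[\rho_xE_{x'}]\le\epsilon$ as well.

Since $\sqrt{\lambda(s)}\le\sqrt{sk}+4\sqrt d$, we may take $\tau=(1+\delta)k$ and $\Omega=32d/\delta$. Equation (5) gives $\tilde\alpha-\tilde\beta\le3\delta$. The average error $\frac12(1-\tilde\alpha+\tilde\beta)$ of a measure-first protocol is therefore at least $1/2-\epsilon$.

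For (b), take $\delta=1/2$, $N=28800\,n$ and $k=\lceil\ln(N/d)\rceil$. The assumption $d\le n\le cd^2$ forces $d\ge1/c$. For small $c$, Lemma 4 thus applies and $k/d\le1/240$.

From $\ln u\le u-1$ we get $s\ln(eN/s)\le sk+Ne^{-k}\le sk+d$, so $\lambda(s)\le30(d+sk)$. Take $L=60nk$ and put $\kappa=d/(120nk)$. Let $\alpha,\beta$ be the averages for our protocol. Equations (4) and (5) give

$$\alpha-60\beta\ge\tfrac34\kappa,\qquad\tilde\alpha-60\tilde\beta\le\tfrac14\kappa.$$

Hence $61\Delta\ge\kappa/2$. Since $k\le12\ln(en/d)$, the claim follows. ∎

**Lemma 5.** Let $K\ge1$ be an integer, $n\ge d$, $N=K^2n\le d^2/5$ and $k=\lceil10Kn/d\rceil$. There is a simple bipartite graph with $d$ vertices and $N$ edges in which every set of at most $n$ edges can be oriented with all out-degrees at most $k$.

**Proof of Theorem 2(c).** Take this graph with $K=10^5$, and let its vertices label an orthonormal basis of $A$. The instances are its edges $e=(u,v)$, with $u$ on the left, and the labels are $\pm1$. For phases $\omega_e$ to be chosen below, put

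$$F_e=\omega_e|u\rangle\langle v|+\bar\omega_e|v\rangle\langle u|.$$

The prior picks an edge $e$ and a sign $s$ uniformly. The training state is the eigenvector of $F_e$ with eigenvalue $s$, the test instance is $e$, and the correct label is $s$. A protocol with marginal effects $(\mathbb 1\pm O_e)/2$ scores

$$\frac12+\frac1{4N}\sum_e\operatorname{tr}[F_eO_e].$$

We will use the Fourier series

$$|\cos\theta|=\frac2\pi+\sum_{l\ge1}b_l\cos2l\theta,\qquad b_l=\frac4\pi\,\frac{(-1)^{l+1}}{4l^2-1},\qquad\sum_l|b_l|=\frac2\pi.\tag{6}$$

*The protocol.* Orient the distinct edges among the test instances as in Lemma 5. With independent standard complex Gaussians $\xi_u,\xi'_u$, define for every vertex

$$g_u=\frac{\xi_u}{\sqrt2}+\frac1{\sqrt{2k}}\sum_{e:\,u\to v}\langle u|F_e|v\rangle^2\,\xi_v+\kappa_u\xi'_u,$$

where $\kappa_u\ge0$ makes the variance $1$. The endpoints of an edge have no common neighbour. Hence, for every test edge $e=(u,v)$ and either orientation of it,

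$$\mathbb E[\bar g_u\,\omega_e^2g_v]=\beta:=\frac1{2\sqrt k}.$$

Let $z_u$ be one of the two square roots of $g_u/|g_u|$, chosen by an independent fair coin. Then $\mathbb E|z\rangle\langle z|=\mathbb 1$, so the operators $|z\rangle\langle z|$, weighted by the law of $z$, form a POVM. The protocol measures it. It gives $e$ the label $y_e=\operatorname{sign}\operatorname{Re}\zeta_e$, where $\zeta_e=\omega_e\bar z_uz_v$.

Write $\zeta_e^2=e^{i\phi}$, with $|\phi|<\pi$ almost surely. Then $y_e\zeta_e=e^{i\phi/2}$. Here $\phi$ is the relative phase of two standard complex Gaussians with correlation $\beta$. Its law is symmetric and depends only on $\beta$.

Averaging over the coins removes every entry of $O_e=\mathbb E[y_e|z\rangle\langle z|]$ except $(u,v)$ and $(v,u)$. Therefore

$$O_e=\eta F_e,\qquad\eta=\mathbb E\cos(\phi/2).$$

This does not depend on the other instances, so the protocol is weakly non-signalling.

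*Its score.* For standard complex Gaussians $g,g'$ with correlation $\beta$, Mehler's formula reads $\mathbb E[\overline{f(g)}f(g')]=\sum_j\beta^j\|f_j\|^2$, where $f_j$ is the Hermite component of $f$ of degree $j$. For $f=(g/|g|)^l$, the components of degree below $l$ vanish. For $l=1$ we have $\|f_1\|^2=(\mathbb E|g|)^2=\pi/4$.

Thus $\mathbb E\cos\phi\ge\pi\beta/4$ and $0\le\mathbb E\cos l\phi\le\beta^l$. Since $k\ge10$, Eq. (6) gives

$$\eta\ge\frac2\pi+\frac\beta3-\frac{2\beta^2}{3\pi}\ge\frac2\pi+\frac\beta4.$$

The protocol scores at least $\frac12+\frac1\pi+\frac1{16\sqrt k}$, whatever the phases $\omega_e$.

*Measure-first protocols.* Suppose that $\sum_e|\langle\psi|F_e|\psi\rangle|\le\langle\psi|Z|\psi\rangle$ for all $\psi$. Then $\sum_eo_eF_e\le Z$ for all $o_e\in[-1,1]$. So every measure-first protocol scores at most $\frac12+\operatorname{tr}Z/(4N)$.

To construct $Z$, let $H_l=\sum_e(\omega_e^{2l}|u\rangle\langle v|+\text{h.c.})$, and let $\psi^{(l)}$ have entries $|\psi_u|e^{2il\arg\psi_u}$. Let $D_0$ be the diagonal matrix of degrees. By Eq. (6) and $2|\psi_u\psi_v|\le|\psi_u|^2+|\psi_v|^2$,

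$$\sum_e|\langle\psi|F_e|\psi\rangle|\le\frac2\pi\langle\psi|D_0|\psi\rangle+\sum_{l\ge1}b_l\langle\psi^{(l)}|H_l|\psi^{(l)}\rangle.$$

Let $D_l$ be a diagonal matrix of least trace with $D_l\ge H_l$. The graph is bipartite, so $D_l\ge-H_l$ too. We may thus take $Z=\frac2\pi D_0+\sum_l|b_l|D_l$.

By semidefinite duality, $\operatorname{tr}D_l$ is the maximum of $2\operatorname{Re}\sum_e\omega_e^{2l}\langle\chi_u,\chi_v\rangle$ over unit vectors $\chi_u$. The complex Grothendieck inequality [23] states that this is at most $3/2$ times the maximum over scalars in the unit disc. The disc lies in $\sqrt2\operatorname{conv}\{\pm1,\pm i\}$, so

$$\operatorname{tr}D_l\le6\max_{\chi\in\{\pm1,\pm i\}^d}\operatorname{Re}\sum_e\omega_e^{2l}\bar\chi_u\chi_v.$$

Choose the $\omega_e$ independently and uniformly on the unit circle. Each of the $4^d$ sums then has $N$ independent centred terms in $[-1,1]$. By Hoeffding's lemma, their expected maximum is at most $\sqrt{2Nd\ln4}$. Some choice of phases therefore gives $\operatorname{tr}Z\le\frac4\pi N+8\sqrt{Nd}$.

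For these phases, measure-first protocols score at most $\frac12+\frac1\pi+2\sqrt{d/N}$. Since $k\le11Kn/d$,

$$\Delta\ge\Big(\frac1{16\sqrt{11K}}-\frac2K\Big)\sqrt{\frac dn}.$$

The bracket is positive for $K=10^5$. ∎

## Proofs of the lemmas and of Theorem 3

**Proof of Lemma 1.** The Choi matrices of measure-first marginal channels are the trace-preserving elements of

$$\operatorname{conv}\{M\otimes J_\Phi:\ M\ge0,\ \operatorname{tr}M=d,\ \Phi\text{ a channel}\}.$$

They form a compact convex set. Replacing $S_h$ by $\mathbb 1-S_h$ reverses the sign of a risk difference. Hence $\Delta$ is the minimum over this set of the supremum, over priors, of the score difference. That difference is affine in each argument, so the minimax theorem exchanges the two optimizations. ∎

**Proof of Lemma 2.** We can write $W=r^{1/2}Cr^{1/2}$ with $C$ Hermitian and $\|C\|\le1$. Hence

$$W^2\le\|r\|\,r\le(\operatorname{tr}r)\,r,\tag{7}$$

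and so $\|Wa\|_2\le w$.

Put $D=\sqrt{m'}-a$. Then $m'-m=aD+Da+D^2$ and $B=\|Da^{-1/2}\|_2^2$. By Cauchy–Schwarz,

$$|\operatorname{tr}[aDW]|=\big|\operatorname{tr}[(Da^{-1/2})(a^{1/2}Wa)]\big|\le\sqrt B\,\|a^{1/2}Wa\|_2,$$

$$\|a^{1/2}Wa\|_2^2=\operatorname{tr}[(aWa)(Wa)]\le\|aWa\|_2\,w.$$

The term $\operatorname{tr}[DaW]$ is the complex conjugate of $\operatorname{tr}[aDW]$.

Finally, $a^{-1/2}D^2a^{-1/2}$ is positive with trace $B$, so $D^2\le Ba$. Therefore

$$|\operatorname{tr}[D^2W]|\le\operatorname{tr}[D^2r]\le B\operatorname{tr}[ar]\le Bw,$$

where the last step is Cauchy–Schwarz again. ∎

**Proof of Lemma 3.** Average $\mathbb Q$ over permutations of the instances. This preserves $\bar{\mathbb Q}_1$ and full non-signalling. Let $\bar{\mathbb Q}_k$ be the resulting marginal channel on $k$ instances.

A history $t$ of length $k$ lists a probe and an outcome for each of the first $k$ instances. Inserting their states and POVM elements into $\bar{\mathbb Q}_k$ gives an effect $M_t$. For $k<n$, inserting them into $\bar{\mathbb Q}_{k+1}$ gives a completely positive map $\Lambda_t$.

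Full non-signalling gives the trace identity in Eq. (2). Together with symmetry, it also gives $\sum_y\Lambda_{tjy}=\Lambda_t$ for every probe $j$, when $k\le n-2$.

Grow a tree of depth $n$ by extending each history $t$ with a probe that attains $B_t$. By induction, the histories at any depth $k<n$ satisfy Eq. (2). Expanding the square gives

$$B(m'|m)=\operatorname{tr}[m^{-1/2}m']-2\operatorname{tr}\sqrt{m'}+\operatorname{tr}\sqrt m.$$

For the chosen probe $j$, it follows that

$$B_t=2\Big(\operatorname{tr}\sqrt{m_t}-\sum_yq_{y|tj}\operatorname{tr}\sqrt{m_{tjy}}\Big).$$

The sum of $p_tB_t$ over all depths $0,\dots,n-1$ telescopes to at most $2\operatorname{tr}\sqrt{\bar\rho}\le2\sqrt d$. Some depth therefore contributes at most $2\sqrt d/n$. ∎

**Proof of Lemma 4.** Let $P_x=G_xG_x^{\mathsf T}$, with $G_x$ independent real standard Gaussian $d\times k$ matrices. A standard Gaussian $d\times sk$ matrix has norm above $\sqrt d+\sqrt{sk}+u$ with probability at most $e^{-u^2/2}$ [24, Theorem II.13].

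Take $u=3\sqrt{s\ln(eN/s)}$. There are at most $(eN/s)^s$ sets of size $s$, so some norm bound fails with probability at most $\sum_{s\ge1}e^{-7s/2}<0.04$.

Each $\operatorname{tr}P_x$ is chi-squared with $kd$ degrees of freedom. It falls below $(1-\delta)kd$ with probability at most $e^{-\delta^2kd/4}$ [25]. The total failure probability is less than $1$. ∎

**Proof of Lemma 5.** A balanced complete bipartite graph on $d$ vertices has at least $d^2/5$ edges. Choose $N$ of them uniformly. Any $j$ given edges are all chosen with probability at most $p^j$, where $p=5N/d^2$.

To orient a set of at most $n$ edges, repeatedly remove a vertex of degree at most $k$ and direct its remaining edges outwards. If this process gets stuck, some $s\le2n/k$ vertices span at least $ks/2$ edges.

Write $s=2nu/k$ with $0<u\le1$. Then $esp/(2k)\le eu/20\le u/7$ and $ed/s\le2k/u$. Since $s$ vertices span at most $s^2/4$ possible edges, such a vertex set exists with probability at most

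$$\Big(\frac{ed}s\Big)^s\Big(\frac{esp}{2k}\Big)^{ks/2}\le\big(2k\,7^{-k/2}\big)^s\le100^{-s},$$

where we used $k\ge10$. The sum over $s\ge1$ is less than $1$. ∎

**Proof of Theorem 3.** Fix a prior and purify $\bar\rho$ to a state $\Psi$ on $RA$, with $\dim R=d$. A measurement on $R$ prepares the ensemble $\{\pi_h,\rho_h\}$ on $A$. Let $\omega_{RC_{1:n}}$ be the state after cloning. The score at instance $i$ is then the acceptance probability of a one-way LOCC measurement from $R$ to $C_i$.

We use two facts about squashed entanglement, in natural units. It is monogamous [26], so $\sum_iE_{\rm sq}(\omega_{RC_i})\le\ln d$. By Li and Winter [16, Theorem 2], for any $\epsilon_i>2E_{\rm sq}(\omega_{RC_i})$ there is a separable state $\tau$ such that the relative entropy satisfies

$$D\big(\mathcal M(\omega_{RC_i})\,\|\,\mathcal M(\tau)\big)\le\epsilon_i$$

for all one-way LOCC measurements $\mathcal M$ from $R$ to $C_i$. By Pinsker's inequality, replacing $\omega_{RC_i}$ by $\tau$ changes the score by at most $\sqrt{\epsilon_i/2}$.

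The root fidelity $F$ of $\omega_R$ and $\tau_R$ is attained by a measurement on $R$. Since $-\ln F^2$ is at most the relative entropy for classical distributions, $1-F^2\le\epsilon_i$. By Uhlmann's theorem, $\tau_R$ has a purification $\Psi'$ on $RA$ within trace distance $\sqrt{\epsilon_i}$ of $\Psi$.

Write $\tau=\sum_gp_g\tau_R^g\otimes\tau_C^g$. Some POVM on $A$ steers $\Psi'$ into the ensemble $\{p_g,\tau_R^g\}$. Measuring it and preparing $\tau_C^g$ turns $\Psi'$ into $\tau$. The same operation turns $\Psi$ into a state within trace distance $\sqrt{\epsilon_i}$ of $\tau$.

Now pick $i$ uniformly and perform this measurement. At every instance, prepare $\tau^g_C$ and apply the $i$th local channel. This protocol is measure-first and loses at most $\frac1n\sum_i(1+2^{-1/2})\sqrt{\epsilon_i}$. Concavity and Lemma 1 give $\Delta\le(1+\sqrt2)\sqrt{\ln d/n}$.

For the lower bound we adapt an example from Ref. [17]. Let $A$ contain $n$ qubits, and let output $i$ consist of qubit $i$ and its index. Prepare the qubits in independent Haar-random pure states, and let the referee test the output qubit against the state with that index. This protocol scores $1$. A measure-first protocol scores at most $2/3$ on average, the optimal fidelity for estimating a pure qubit from one copy [27]. ∎
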